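# The Sharp Radius of the Gradient Lower Bound for Over-parameterized Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training guarantees for wide ReLU networks rely on a ball around the random initialization in which the loss has no bad stationary point. For data separated with margin $\gamma$ by random ReLU features or by the conjugate kernel, Cao and Gu established such a ball with radius about $\gamma^3$. We determine the optimal radius up to constants, at every fixed depth $L\ge2$. It is $\gamma^{3/4}$ for random ReLU features and $\gamma$ for the conjugate kernel. Within these radii their gradient lower bound continues to hold. A constant factor further out, a four-point dataset has a local minimum no better than the zero predictor, however wide the network is. As a consequence, small-step gradient descent fits such data at widths scaling as $\gamma^{-7/2}$ and $\gamma^{-4}$, whereas earlier margin-based results for deep ReLU networks need $\gamma^{-8}$.

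## 1 Introduction

A common way to analyze an over-parameterized network is to show that its gradient is large near initialization unless its training error is already small. Cao and Gu (2020) express this as
$$\|\nabla_{W_L}L_S(W)\|_F\ \ge\ B\sqrt m\,\mathcal E_S(W)\qquad\text{for all }W\in\mathcal W_\tau. \tag{1}$$
Here $m$ is the width, $L_S$ is the training loss, $\mathcal E_S$ is a smoothed training error, and $\mathcal W_\tau$ is the ball of radius $\tau$ around initialization. Under either of two margin assumptions, they prove (1) with $B\asymp\gamma$ and $\tau\asymp\gamma^3$, up to logarithms. Their iterates may travel a distance $1/(B\epsilon\sqrt m)$ before reaching error $\epsilon$, so the width must grow like $\gamma^{-8}$.

Later work weakened the assumption to a margin for the neural tangent kernel (NTK) and greatly improved the dependence on accuracy, sample size and depth (Ji and Telgarsky, 2020; Chen et al., 2021; Li et al., 2025). For deep ReLU networks the factor $\gamma^{-8}$ has remained. These analyses compare the network with its linearization, and a perturbation of size $\tau$ can change the tangent features by $\tau^{1/3}$. The comparison is therefore uninformative beyond $\tau=\gamma^3$. This leads to the question:

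*How far from initialization does the gradient lower bound really hold, and what stops it?*

### 1.1 Our Main Results and Contributions

**Theorem 1.1 (Informal version of Corollary 4.4 and Theorem 4.5).** For wide networks of fixed depth $L\ge2$, the worst-case distance from initialization to a spurious local minimum is $\Theta(\gamma^{3/4})$ under random ReLU feature separability and $\Theta(\gamma)$ under conjugate kernel separability. Within a constant fraction of this distance, (1) holds with $B=\Theta(\gamma)$.

Our contributions are as follows.

- **Examples.** We construct spurious local minima near Gaussian initialization at every large width. The construction limits both the radius and the constant $B$ in (1). It also shows that an NTK margin alone cannot give a radius larger than $\gamma^3$.
- **Matching guarantees.** Under random feature separability, a perturbation of size $\tau$ may move each hidden feature vector by order $\tau$. We prove that the features nevertheless keep a margin of $c\gamma-C\tau^{4/3}$. If the random feature coefficients are only bounded in $L^p$, $p\ge 2$, the sharp radius is $\gamma^{3p/(4p-2)}$.
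- **Smaller widths.** For gradient descent with sufficiently small steps, the exponent of $1/\gamma$ in the width drops from $8$ to $7/2$ and $4$ under the two assumptions.

### 1.2 Notation

The constants $c,C>0$ depend only on $L$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2,\|\cdot\|_F$ for the spectral and Frobenius norms. Scalar functions act entrywise, and $\circ$ is the entrywise product. In estimates, $a=b\pm t$ means $|a-b|\le t$. Throughout, $\epsilon,\delta\in(0,1/2)$.

## 2 Additional Related Work

**Analysis near initialization.** Allen-Zhu et al. (2019), Zou et al. (2020) and Zou and Gu (2019) developed the perturbation theory of deep ReLU networks, including the $\tau^{4/3}$ Taylor remainder. Frei et al. (2019) extended the argument of Cao and Gu to residual networks. Telgarsky (2022) states a width of order $\gamma^{-2}$ for one hidden layer, with a trained output layer and a different scaling.

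**Separable hidden layers.** Nguyen and Hein (2017) related critical points to linear separability of a hidden layer. Nguyen (2021) tracked hidden features by a Lipschitz bound instead of tracking activation patterns. Our conjugate kernel guarantee is a short combination of these ideas with those of Cao and Gu. Going beyond radius $\gamma$ needs a different argument.

**Spurious local minima.** Yun et al. (2019) and He et al. (2020) obtain local minima by making a ReLU network linear on the data. We use that mechanism and determine its cost from a Gaussian initialization. Ji and Telgarsky (2020) used four nearby XOR points to show that the tangent features of a *narrow* network can fail to be separable. Munteanu et al. (2022) strengthened that width bound. Our example uses the same configuration at arbitrarily large width.

## 3 Problem Setup and Training Algorithm

The examples $(x_i,y_i)\in S^{d-1}\times\{\pm1\}$, $i\in[n]$, are fixed before initialization. The network has $L\ge2$ hidden layers of even width $m$:
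$$f_W(x)=v^\top\sigma(W_L\sigma(\cdots\sigma(W_1x))),\qquad \sigma(z)=\max\{z,0\}.$$
The vector $v\in\{\pm1\}^m$ is fixed and sums to zero. The initial matrices $A_l=W_l^{(0)}$ have independent $N(0,2/m)$ entries. This is the model of Cao and Gu with equal widths. With $\ell(z)=\log(1+e^{-z})$, put
$$L_S(W)=\frac1n\sum_i\ell(y_if_W(x_i)),\qquad \mathcal E_S(W)=-\frac1n\sum_i\ell'(y_if_W(x_i)),$$
$$\mathcal W_\tau=\{W:\|W_l-A_l\|_F\le\tau\text{ for all }l\}.$$
The training error is at most $2\mathcal E_S$. Gradient descent is the iteration $W\leftarrow W-\eta\nabla L_S(W)$, with gradients computed by backpropagation.

For input $x_i$ at initialization, let $h_{l,i}$ be the preactivation of layer $l$. Let $x_{l,i}=\sigma(h_{l,i})$, $x_{0,i}=x_i$ and $\Sigma_{l,i}=\operatorname{Diag}(\mathbf 1\{h_{l,i}>0\})$. A tilde denotes the same quantity at a general point $W$. We write $H=L-1$.

The arc-cosine kernel (Cho and Saul, 2009) and its derivative are
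$$k(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi},\qquad k'(\rho)=\frac12+\frac{\arcsin\rho}{\pi}.$$
For standard Gaussians $g,g'$ with correlation $\rho$, these equal $2\mathbb E[\sigma(g)\sigma(g')]$ and $2\mathbb P(g>0,g'>0)$. Let $k_l$ be the $l$-fold composition of $k$, with $k_0(\rho)=\rho$, and let $K_l=(k_l(\langle x_i,x_{i'}\rangle))_{i,i'}$. The Taylor coefficients of $k$ are nonnegative, and the linear one is $1/2$. The Schur product theorem therefore gives
$$K_{l+1}\succeq K_l/2. \tag{2}$$

## 4 Main Theory

We consider two assumptions on the data.

**Assumption 4.1 (Random ReLU features).** For some $p\in[2,\infty]$ there is a function $a$ with $\|a\|_{L^p(N(0,I))}\le1$ such that $f_a(x)=\mathbb E_{u\sim N(0,I)}[a(u)\sigma(u^\top x)]$ satisfies $y_if_a(x_i)\ge\gamma$ for all $i$.

**Assumption 4.2 (Conjugate kernel).** Some $f$ in the unit ball of the reproducing kernel Hilbert space of $k_H(\langle x,x'\rangle)$ satisfies $y_if(x_i)\ge\gamma$ for all $i$.

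Cao and Gu use Assumption 4.1 with $p=\infty$, and Assumption 4.2 with the kernel multiplied by $2^{-H}$. Define
$$(\tau_*,B_*)=\begin{cases}\big(\gamma^{3p/(4p-2)},\ \gamma^{4p/(4p-2)}\big)&\text{under Assumption 4.1},\\ (\gamma,\ \gamma)&\text{under Assumption 4.2}.\end{cases}$$
For $p=\infty$ the first line means $(\gamma^{3/4},\gamma)$.

The *feature margin* of $W$ is
$$\mu(W)=\max_{\|\beta\|\le1}\min_iy_i\langle\beta,\tilde x_{H,i}\rangle=\min_q\Big\|\sum_iq_iy_i\tilde x_{H,i}\Big\|, \tag{3}$$
where $q$ ranges over probability vectors. The two expressions agree by the minimax theorem.

### 4.1 Gradient Lower Bounds on a Larger Neighborhood

**Theorem 4.3.** Let $0<\tau\le c$ and $m\ge\tau^{-4}\log(2n/\delta)$. With probability at least $1-\delta$, every $W\in\mathcal W_\tau$ satisfies
$$\mu(W)\ge\begin{cases}c\gamma\tau^{2/(3p)}-C\tau^{4/3}&\text{under Assumption 4.1},\\ \gamma-C\tau&\text{under Assumption 4.2},\end{cases}$$
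and
$$\|\nabla_{W_L}L_S(W)\|_F\ge\tfrac14\mu(W)\sqrt m\,\mathcal E_S(W).$$
Moreover, no $W\in\mathcal W_\tau$ with $\mu(W)>0$ is a local minimum of $L_S$.

Under Assumption 4.1 we have $\gamma\tau_*^{2/(3p)}=\tau_*^{4/3}=B_*$. Taking $\tau$ to be a small multiple of $\tau_*$ gives the following corollary.

**Corollary 4.4.** Under either assumption, let $m\ge C\tau_*^{-4}\log(2n/\delta)$. With probability at least $1-\delta$, inequality (1) holds on $\mathcal W_{c\tau_*}$ with $B=cB_*$, and this ball contains no local minimum.

### 4.2 Spurious Local Minima at the Same Radius

The next theorem shows that Corollary 4.4 is sharp.

**Theorem 4.5.** Fix either assumption and let $\gamma\le c$.

(i) There are four examples on $S^2$ that satisfy the assumption and have the following property. For every $m\ge C\delta^{-2}\tau_*^{-2}$, with probability at least $1-\delta$, the ball $\mathcal W_{C\tau_*}$ contains a local minimum $W$ with
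$$\nabla L_S(W)=0,\qquad L_S(W)=\log2,\qquad \mathcal E_S(W)=1/2,$$
although $\inf L_S=0$.

(ii) There are two examples on $S^2$ that satisfy the assumption and have the following property. For every $m\ge C\delta^{-2}\gamma^{-3}$, with probability at least $1-\delta$, inequality (1) fails on $\mathcal W_{C\gamma^{3/2}}$ for all $B>C\gamma$.

Thus the radius in Corollary 4.4 is optimal in every case. Under the two original assumptions of Cao and Gu, its constant $B$ is optimal too.

**Remark 4.6.** The data in (i) form an XOR configuration of diameter $2s$, and the local minimum lies within distance $Cs^{3/2}$. Section 5.2 bounds its margins from below:

| Notion of margin | Margin, up to constants | Resulting limit on the radius |
|---|---|---|
| Neural tangent kernel | $s^{1/2}$ | $\gamma^3$ |
| Conjugate kernel | $s^{3/2}$ | $\gamma$ |
| Random ReLU features, $p=\infty$ | $s^2$ | $\gamma^{3/4}$ |

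So the exponent $3$ cannot be improved under the NTK assumption of later work. The stronger original assumptions guarantee a strictly larger ball.

### 4.3 Consequences for Gradient Descent

**Corollary 4.7.** Put $\kappa=7/2$ under Assumption 4.1 with $p=\infty$, and $\kappa=4$ under Assumption 4.2. Let
$$m\ge C\gamma^{-\kappa}\epsilon^{-2}\log(2n/\delta).$$
With probability at least $1-\delta$, gradient descent from $W^{(0)}$ reaches $\mathcal E_S\le\epsilon$ for every sufficiently small step size. The same holds from every starting point in $\mathcal W_{c\tau_*}$ with loss at most $1$.

For the exponential loss $\ell(z)=e^{-z}$, width $C\gamma^{-\kappa}\log^2(2n/(\epsilon\delta))$ suffices.

**Remark 4.8.** The tolerance $c\tau_*$ for an adversarial starting point is optimal, since gradient descent never leaves the point in Theorem 4.5(i). The exponents $\kappa$ are also the best that an argument can give if it requires (1) with $B\asymp\gamma$ on a ball of radius $1/(B\epsilon\sqrt m)$. We do not claim that gradient descent from the exact Gaussian initialization needs these widths.

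**Remark 4.9.** Corollary 4.7 concerns training error, and its step size threshold is not explicit. The $\gamma^{-8}$ results of Chen et al. (2021) and Li et al. (2025) have explicit step sizes and depend only logarithmically on $1/\epsilon$. Ignoring logarithms, our random feature width for cross-entropy is the smaller one when $\epsilon\gg\gamma^{9/4}$.

## 5 Proof of the Main Theory

The lemmas of this section are proved in Appendix A. Put $\omega=\sqrt{\log(2n/\delta)/m}$.

### 5.1 Proof of Theorem 4.3

We must show that no signed average of the features can become small. If the average has large conjugate kernel norm, a Lipschitz bound suffices. Otherwise we show that it also has small tangent kernel norm. Its first-order change is then small, and what remains is of order $\tau^{4/3}$.

The first lemma collects standard facts about the initialization (cf. Daniely et al., 2016).

**Lemma 5.1.** If $\omega\le c$, then with probability at least $1-\delta/2$, for all $i,i'$ and $l\in[L]$:

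(a) $\|A_l\|_2\le3$ if $l\ge2$;

(b) $\langle x_{l,i},x_{l,i'}\rangle=(K_l)_{ii'}\pm C\omega$;

(c) $\frac2m\operatorname{Tr}(\Sigma_{l,i}\Sigma_{l,i'})=k'((K_{l-1})_{ii'})\pm C\sqrt\omega$;

(d) at least $m/3$ entries of $h_{L,i}$ exceed $1/(10\sqrt m)$, and $|f_{W^{(0)}}(x_i)|\le C\sqrt{\log(2n/\delta)}$;

(e) $\|\tilde x_{l,i}-x_{l,i}\|\le\|\tilde h_{l,i}-h_{l,i}\|\le C\tau$ for all $\tau\le1$ and $W\in\mathcal W_\tau$.

The second lemma is a dimension-free inequality of Landau–Kolmogorov type. It bounds a tangent kernel norm by a conjugate kernel norm.

**Lemma 5.2.** Let $Z\succeq0$ have unit diagonal, let $\|\nu\|_1\le1$, and let $j\ge1$. Then
$$0\le\nu^\top\big(Z\circ k_j'(Z)\big)\nu\le(j+1)\big(\nu^\top k_j(Z)\nu\big)^{1/3}.$$

Next we carry a separator through the layers. Cao and Gu do this by multiplying by the initial matrices. We also take signs, which keeps all coordinates of equal size.

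Fix a function $a$ with $|a|\le1$, and let $u_j$ be $\sqrt{m/2}$ times row $j$ of $A_1$. Using fresh randomness, draw $\alpha_1\in\{\pm m^{-1/2}\}^m$ with conditionally independent entries of mean $a(u_j)/\sqrt m$. For $2\le l\le H$ set
$$\alpha_l=\operatorname{sign}(A_l\alpha_{l-1})/\sqrt m.$$
Backpropagate $\alpha_H$ by
$$b_{H,i}=\alpha_H,\qquad g_{l,i}=\Sigma_{l,i}b_{l,i},\qquad b_{l-1,i}=A_l^\top g_{l,i}.$$
Finally put $g_{H+1,i}=0$ and $\theta_l=\pi^{-(H-l)/2}$.

**Lemma 5.3.** Let $\omega\le c$ and fix $\lambda\in[\omega,1]$. With probability at least $1-\delta$, the conclusions of Lemma 5.1 hold and, for all $i,i'$ and $l\in[H]$:

(i) $\langle\alpha_H,x_{H,i}\rangle=\sqrt2\,\theta_1f_a(x_i)\pm C\omega$;

(ii) $\langle g_{l,i},g_{l,i'}\rangle=\frac1m\operatorname{Tr}(\Sigma_{l,i}\Sigma_{l,i'})\big(\theta_l^2+2\langle g_{l+1,i},g_{l+1,i'}\rangle\big)\pm C\omega$;

(iii) for every $z\in\mathbb R^m$,
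$$\big|\langle b_{l,i},\ \sigma(h_{l,i}+z)-\sigma(h_{l,i})-\Sigma_{l,i}z\rangle\big|\le C(\|z\|^2/\lambda+\lambda^2).$$

*Proof of Theorem 4.3.* The width condition says $\omega\le\tau^2$. We work on the event of Lemma 5.3 with $\lambda=\tau^{2/3}$, for a bounded deterministic function $a$ specified in Step 3. For $W\in\mathcal W_\tau$ and $\|\nu\|_1\le1$, write
$$X=\Big\|\sum_i\nu_i\tilde x_{H,i}\Big\|,\qquad N=(\nu^\top K_H\nu)^{1/2}\le1.$$
Lemma 5.1(b,e) gives
$$N\le X+C\sqrt\omega+C\tau\le X+C\tau. \tag{4}$$
Under Assumption 4.2, Cauchy–Schwarz gives $N\ge\gamma$ whenever $\nu_i=q_iy_i$. Together with (3) and (4), this proves that case of the margin bound.

**Step 1: expansion.** Put $\Delta_l=W_l-A_l$ and $r_{l,i}=\tilde x_{l,i}-x_{l,i}-\Sigma_{l,i}(\tilde h_{l,i}-h_{l,i})$. Since
$$\tilde h_{l,i}-h_{l,i}=A_l(\tilde x_{l-1,i}-x_{l-1,i})+\Delta_l\tilde x_{l-1,i},$$
we have
$$\langle b_{l,i},\tilde x_{l,i}-x_{l,i}\rangle=\langle b_{l-1,i},\tilde x_{l-1,i}-x_{l-1,i}\rangle+g_{l,i}^\top\Delta_l\tilde x_{l-1,i}+\langle b_{l,i},r_{l,i}\rangle.$$
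The last term is at most $C\tau^{4/3}$ in absolute value, by Lemmas 5.3(iii) and 5.1(e). Since $\|g_{l,i}\|\le3^H$, replacing $\tilde x_{l-1,i}$ by $x_{l-1,i}$ in the middle term costs $C\tau^2$. Sum over $l$, use Lemma 5.3(i), and take the $\nu$-weighted sum over $i$. As $\|\alpha_H\|=1$, this yields
$$X\ge\sqrt2\,\theta_1\sum_i\nu_if_a(x_i)-\tau\sum_{l=1}^H\|G_l\|_F-C\tau^{4/3},\qquad G_l=\sum_i\nu_ig_{l,i}x_{l-1,i}^\top. \tag{5}$$

**Step 2: the first-order term.** Unroll Lemma 5.3(ii), and apply Lemma 5.1(c) and the chain rule:
$$\langle g_{l,i},g_{l,i'}\rangle=\sum_{r=l}^H\frac{\theta_r^2}{2}\,k'_{r-l+1}\big((K_{l-1})_{ii'}\big)\pm C\sqrt\omega.$$
Now $\|G_l\|_F^2=\sum_{i,i'}\nu_i\nu_{i'}\langle g_{l,i},g_{l,i'}\rangle\langle x_{l-1,i},x_{l-1,i'}\rangle$. Lemma 5.1(b), Lemma 5.2 with $Z=K_{l-1}$, and (2) give
$$\|G_l\|_F^2\le C\sum_{r=l}^H(\nu^\top K_r\nu)^{1/3}+C\sqrt\omega\le CN^{2/3}+C\tau^{2/3}.$$
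If $X\ge\tau$, then $\tau N^{1/3}\le X$. If $X<\tau$, then $\tau N^{1/3}\le C\tau^{4/3}$ by (4). In both cases (5) implies
$$\sum_i\nu_if_a(x_i)\le C(X+\tau^{4/3}). \tag{6}$$

**Step 3: the margin.** Let $a^*$ be the function in Assumption 4.1, and take $\nu_i=q_iy_i$. For $p=\infty$, choose $a=a^*$. Then (3) and (6) give $\mu(W)\ge c\gamma-C\tau^{4/3}$.

For $p<\infty$, put $M=\tau^{-2/(3p)}$ and choose $a=a^*\mathbf 1\{|a^*|\le M\}/M$. The discarded part of $a^*$ has $L^2$ norm at most $M^{1-p/2}=M\tau^{1/3}$. Also, by (2),
$$\mathbb E_u\Big[\sum_i\nu_i\sigma(u^\top x_i)\Big]^2=\tfrac12\nu^\top K_1\nu\le CN^2. \tag{7}$$
Cauchy–Schwarz, (4) and (6) now give
$$\gamma\le M\sum_i\nu_if_a(x_i)+CM\tau^{1/3}N\le CM(X+\tau^{4/3}),$$
which is the claimed bound.

**Step 4: the gradient.** By Lemma 5.1(d,e), at least $m/3-C\tau^2m\ge m/4$ entries of each $\tilde h_{L,i}$ are strictly positive. Let $\beta$ attain the maximum in (3), and let $U=v\beta^\top/\sqrt m$, so that $\|U\|_F\le1$. For any choice of $\sigma'(0)\in[0,1]$,
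$$y_i\langle\nabla_{W_L}f_W(x_i),U\rangle=\frac{\operatorname{Tr}\tilde\Sigma_{L,i}}{\sqrt m}\,y_i\langle\beta,\tilde x_{H,i}\rangle\ge\tfrac14\mu(W)\sqrt m.$$
Hence
$$\langle\nabla_{W_L}L_S(W),U\rangle\le-\tfrac14\mu(W)\sqrt m\,\mathcal E_S(W). \tag{8}$$
Suppose $\mu(W)>0$ and move along $W_L+tU$, $t>0$. Every neuron's contribution to $y_if(x_i)$ is nondecreasing in $t$, and the contribution of each strictly active neuron initially increases. So $W$ is not a local minimum. ∎

### 5.2 Proof of Theorem 4.5

On a cluster of diameter $O(s)$, only an $O(s)$ fraction of the neurons change sign. A relative shift of order $s$ removes each such sign change. The next lemma shows that this makes the whole network linear on the cluster, at cost $O(s^{3/2})$.

**Lemma 5.4.** Let $x_1,\dots,x_n\in S^2$ have mean $\bar x$, with $\|x_i-\bar x\|\le2s\|\bar x\|$ for all $i$. Let $s\le c$ and $m\ge C\delta^{-2}s^{-3}$. With probability at least $1-\delta$, some $W\in\mathcal W_{Cs^{3/2}}$ has these properties:

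(a) every preactivation is nonzero, with a sign that does not depend on $i$;

(b) $f_W(x_i)=0$ for all $i$;

(c) $\|\tilde x_{H,i}-\tilde x_{H,i'}\|\le Cs$ for all $i,i'$.

*Proof of Theorem 4.5.* (i) Put $t=\sqrt{1-s^2}$. Give the points $(t,\pm s,0)$ label $+1$ and the points $(t,0,\pm s)$ label $-1$. Then $\sum_iy_ix_i=0$.

**The local minimum.** Take $W$ from Lemma 5.4. Property (a) persists on a neighborhood of $W$. There the loss is smooth, and the network agrees with a single linear function on the four inputs. Hence $\sum_iy_if(x_i)=0$ on the neighborhood, and Jensen's inequality gives $L_S\ge\ell(0)=\log2$. Equality holds at $W$ by (b). So $W$ is a local minimum with zero gradient and $\mathcal E_S(W)=1/2$. On the other hand, $\inf L_S=0$, because the network can represent every positive multiple of $(z_1,z_2,z_3)\mapsto|z_2|-|z_3|$.

**The margins.** Let $\phi(u)=\frac14\sum_iy_i\sigma(u^\top x_i)$. The identity $\sigma(h+z)+\sigma(h-z)=2\sigma(h)+\sigma(|z|-|h|)$ gives
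$$4\phi(u)=\sigma(s|u_2|-t|u_1|)-\sigma(s|u_3|-t|u_1|).$$
Thus $P:=\mathbb P(\phi\ne0)\le Cs$. The event $\{|u_1|\le s,\ |u_2|\ge2,\ |u_3|\le1\}$ has probability at least $cs$, and $4\phi\ge s$ on it. So $\mathbb E|\phi|\ge cs^2$.

Take $a=P^{-1/p}\operatorname{sign}(\phi)$, which has unit $L^p$ norm. Signed permutations of the last two coordinates act transitively on the data, and each multiplies the labels and $\phi$ by the same sign. Therefore $y_if_a(x_i)$ does not depend on $i$. Averaging over $i$ gives
$$y_if_a(x_i)=\mathbb E[a\phi]\ge cs^{2-1/p}.$$
For Assumption 4.1, choose $s=C\gamma^{1/(2-1/p)}$, so that $s^{3/2}\asymp\tau_*$.

By (7) and the minimax theorem, Assumption 4.1 with margin $\gamma'$ implies Assumption 4.2 with margin $c\gamma'$. The case $p=2$ thus gives conjugate kernel margin $cs^{3/2}$. For Assumption 4.2, choose $s=C\gamma^{2/3}$.

(ii) Give the points $(t,\pm s,0)$ labels $\pm1$. The function $a(u)=\operatorname{sign}(u_2)$ has margin $s/\sqrt{2\pi}$, so both assumptions hold with $s=C\gamma$. At the point given by Lemma 5.4, $\mathcal E_S=1/2$ and
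$$\|\nabla_{W_L}L_S\|_F\le\tfrac14\sqrt m\,\|\tilde x_{H,1}-\tilde x_{H,2}\|\le C\gamma\sqrt m.\qquad∎$$

It remains to justify the first row of Remark 4.6. For any kernel $\Theta(\langle x,x'\rangle)$, the XOR label vector is an eigenvector of the Gram matrix. Its eigenvalue is
$$\Lambda=\Theta(1)+\Theta(1-2s^2)-2\Theta(1-s^2),$$
so the kernel margin is at least $\sqrt\Lambda/2$. For $\Theta(\rho)=\rho k'(\rho)$ we get $\Lambda=(2\sqrt2-2)s/\pi+O(s^2)$. The depth-$L$ NTK contains the first-layer term $\rho k_L'(\rho)$, which dominates $2^{1-L}\rho k'(\rho)$ as a kernel. Its margin is therefore at least $c\sqrt s$.

### 5.3 Proof of Corollary 4.7

Let $\tau=c\tau_*$ and $B=c\gamma$ be as in Corollary 4.4, whose width condition holds. Let $W'\in\mathcal W_{\tau/2}$ be the starting point, and put $T=2L_S(W')/(B^2m\epsilon^2)$.

Let $\partial(W)$ be the convex hull of the backpropagation gradients of $L_S$, over all choices of $\sigma'(0)\in\{0,1\}$ for each neuron and example. This map is locally bounded, has compact convex values and has a closed graph. Inequality (8) is linear in the gradient and uses only $\ell'<0$. So, for either loss, every $G\in\partial(W)$ with $W\in\mathcal W_\tau$ satisfies $\|G\|\ge B\sqrt m\,\mathcal E_S(W)$.

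Suppose that for a sequence of step sizes $\eta\to0$ no iterate has $\mathcal E_S\le\epsilon$. Interpolate the iterates linearly, with time step $\eta$. Stop each curve at time $T$ or on reaching the boundary of $\mathcal W_\tau$, whichever comes first. The curves are uniformly Lipschitz, so a subsequence converges. Limits of Euler polygons for a map with the three properties above solve the associated differential inclusion (Aubin and Cellina, 1984, Section 1.4).

We obtain a curve with $\dot W\in-\partial(W)$ almost everywhere and $\mathcal E_S\ge\epsilon$, which either lasts until time $T$ or reaches the boundary. A Lipschitz preactivation has zero derivative almost everywhere on its zero set. The chain rule therefore holds for every element of $\partial(W)$ at almost every time (cf. Bolte and Pauwels, 2021), and
$$\frac{d}{dt}L_S=-\|\dot W\|^2\le-B\sqrt m\,\mathcal E_S\|\dot W\|\le-B^2m\epsilon^2.$$
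So the curve lasts at most $T/2$, and its length is at most $L_S(W')/(B\epsilon\sqrt m)$. By Lemma 5.1(d) and the width condition, this length is less than $\tau/2$, a contradiction.

For the exponential loss, $\mathcal E_S=L_S$. The same display bounds the length by $\log(L_S(W')/\epsilon)/(B\sqrt m)$, and the argument ends in the same way. ∎

## 6 Conclusions and Future Work

We found the largest ball, up to constants, on which the gradient lower bound of Cao and Gu holds. It extends well beyond the radius $\gamma^3$ given by linearization, and it ends at actual local minima of the loss. Our constants are exponential in depth, and the step size in Corollary 4.7 is not quantified. It also remains open whether gradient descent from Gaussian initialization avoids these local minima at widths below $\gamma^{-7/2}$.

## Appendix A. Proof of Lemmas in Section 5

In Sections A.1 and A.3 we use Bernstein's inequality in the following form. An average of $m$ independent variables with bounded sub-exponential norms is within $C\omega$ of its mean, except with probability $2(\delta/2n)^{C'}$. Here $C'$ can be made as large as we like by increasing $C$ and decreasing the upper bound on $\omega$. The same holds for a Gaussian of variance $O(1/m)$. We use $O(n^2)$ such estimates, conditionally where indicated, and take a union bound.

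### A.1 Proof of Lemma 5.1

Part (a) is the standard norm bound for Gaussian matrices. It fails with probability at most $e^{-cm}$ per layer.

Condition on the layers below $l$, and let $\hat\rho$ be the cosine between $x_{l-1,i}$ and $x_{l-1,i'}$. The quantities in (b) and (c) are averages of independent terms, with means $\|x_{l-1,i}\|\|x_{l-1,i'}\|k(\hat\rho)$ and $k'(\hat\rho)$. Since $k$ is Lipschitz and $k'$ is $\frac12$-Hölder, induction on $l$ proves (b) and (c).

The entries of $\sqrt m\,h_{L,i}$ are conditionally independent centered Gaussians with variance in $[1,3]$. Each exceeds $1/10$ with probability at least $0.45$, which gives the first claim in (d). The output is a $C$-Lipschitz function of these Gaussians. It has mean zero because $\sum_jv_j=0$, so Gaussian concentration gives the second claim.

Part (e) follows by induction from $\|\tilde h_{l,i}-h_{l,i}\|\le3\|\tilde x_{l-1,i}-x_{l-1,i}\|+\tau\|\tilde x_{l-1,i}\|$, where the first term is absent for $l=1$. ∎

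### A.2 Proof of Lemma 5.2

Write $k_j(\rho)=\sum_r\beta_r\rho^r$. The coefficients are nonnegative, and $\sum_r\beta_r=\sum_rr\beta_r=1$. By the Schur product theorem, $z_r=\nu^\top Z^{\circ r}\nu$ lies in $[0,1]$. Put $\psi(t)=\sum_r\beta_rz_rt^r$. The claim is that $0\le\psi'(1)\le(j+1)\psi(1)^{1/3}$, and the first inequality is clear.

Let $h\in(0,1]$. Since $\psi$ is convex and nonnegative on $[0,1]$, we have $\psi'(1-h)\le\psi(1)/h$. Since $k(\rho)\ge\rho$ and $k'$ is increasing,
$$k_j'(1-h)\ge k'(1-h)^j\ge1-j\arccos(1-h)/\pi\ge1-j\sqrt h.$$
Comparing the series term by term gives $\psi'(1)-\psi'(1-h)\le k_j'(1)-k_j'(1-h)\le j\sqrt h$. Hence
$$\psi'(1)\le\psi(1)/h+j\sqrt h.$$
Take $h=\psi(1)^{2/3}$, or let $h\to0$ if $\psi(1)=0$. ∎

### A.3 Proof of Lemma 5.3

Let $\mathcal F_l$ be generated by $\alpha_1,A_1,\dots,A_l$, with $\mathcal F_0$ trivial. By Lemma 5.1, all vectors that we condition on below have norm at most $C$.

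**Forward pass.** Let $w\sim N(0,\frac2mI)$, let $\alpha$ be a unit vector and let $x\ne0$. The symmetry $w\mapsto-w$ gives
$$\sqrt m\,\mathbb E\big[\operatorname{sign}(w^\top\alpha)\mathbf 1\{w^\top x>0\}w\big]=\tfrac{\sqrt m}{2}\,\mathbb E\big[\operatorname{sign}(w^\top\alpha)w\big]=\alpha/\sqrt\pi.$$
So, for $l\ge2$ and a given $\mathcal F_{l-1}$-measurable vector $e$ with $\|e\|\le2$, Bernstein's inequality yields
$$\langle A_le,\Sigma_{l,i}\alpha_l\rangle=\pi^{-1/2}\langle e,\alpha_{l-1}\rangle\pm C\omega. \tag{9}$$
Similarly, $\langle\alpha_1,x_{1,i}\rangle=\sqrt2f_a(x_i)\pm C\omega$. For $e=x_{l-1,i}$, the left side of (9) is $\langle x_{l,i},\alpha_l\rangle$. Iterating proves (i).

**Backward pass.** We use Gaussian conditioning, as in Yang (2019). Fix $i,i'$. For $l<H$, let $\Pi_l$ project onto the span of $\alpha_l,x_{l,i},x_{l,i'}$. With an independent copy $A'_{l+1}$ of $A_{l+1}$, define
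$$\hat A_{l+1}=A_{l+1}(I-\Pi_l)+A'_{l+1}\Pi_l,\qquad \zeta_{l,i}=\hat A_{l+1}^\top g_{l+1,i},\qquad\zeta_{H,i}=0,$$
and likewise for $i'$. Let $\mathcal G_l$ be generated by $\mathcal F_l$, $A_{l+1}\Pi_l$ and $A_{l+2},\dots,A_H$. Both $g_{l+1,i}$ and $g_{l+1,i'}$ are $\mathcal G_l$-measurable. The matrix $\hat A_{l+1}$ is independent of $\mathcal G_l$ and has independent $N(0,2/m)$ entries. We claim that
$$\|b_{l,i}-\theta_l\alpha_l-\zeta_{l,i}\|\le C\omega, \tag{10}$$
and likewise for $i'$. This is trivial for $l=H$. Assume it for some $l\ge2$. By definition,
$$b_{l-1,i}-\zeta_{l-1,i}=\Pi_{l-1}A_l^\top g_{l,i}-\Pi_{l-1}A_l'^\top g_{l,i}.$$
The last term is conditionally Gaussian in at most three dimensions with variance $O(1/m)$, so its norm is at most $C\omega$. For $e$ in an $\mathcal F_{l-1}$-measurable orthonormal basis of the range of $\Pi_{l-1}$,
$$\langle A_le,g_{l,i}\rangle=\theta_l\langle A_le,\Sigma_{l,i}\alpha_l\rangle+\langle\Sigma_{l,i}A_le,\zeta_{l,i}\rangle\pm C\omega.$$
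The second term vanishes for $l=H$. Otherwise, given $\mathcal G_l$, it is a centered Gaussian of variance $O(1/m)$. By (9), the whole expression equals $\theta_{l-1}\langle e,\alpha_{l-1}\rangle\pm C\omega$. Since $\alpha_{l-1}$ lies in the range of $\Pi_{l-1}$, (10) follows for $l-1$.

**Proof of (ii).** Put $D=\Sigma_{l,i}\Sigma_{l,i'}$ and substitute (10) into $b_{l,i}^\top Db_{l,i'}$. We have $\alpha_l^\top D\alpha_l=\operatorname{Tr}(D)/m$ exactly. Given $\mathcal G_l$, the two cross terms are centered Gaussians of variance $O(1/m)$. By Bernstein's inequality,
$$\zeta_{l,i}^\top D\zeta_{l,i'}=\tfrac2m\operatorname{Tr}(D)\langle g_{l+1,i},g_{l+1,i'}\rangle\pm C\omega.$$
Adding these terms gives (ii).

**Proof of (iii).** For scalars $h,z$, the remainder $r=\sigma(h+z)-\sigma(h)-\mathbf 1\{h>0\}z$ satisfies $|r|\le|z|\mathbf 1\{|h|\le|z|\}$. Separating the cases $|z|>\lambda|b|$ and $|z|\le\lambda|b|$ gives
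$$|br|\le z^2/\lambda+\lambda b^2\mathbf 1\{|h|\le\lambda|b|\}. \tag{11}$$
Write $\zeta_{l,i}=\sqrt{2/m}\,\|g_{l+1,i}\|Y$, where $Y$ is a standard Gaussian vector independent of $\mathcal F_l$. Given $\mathcal F_{l-1}$, the entries of $\sqrt m\,h_{l,i}$ are independent and have bounded density. For both $b=\alpha_l$ and $b=Y/\sqrt m$, Bernstein's inequality therefore gives
$$\sum_jb_j^2\,\mathbf 1\{|(h_{l,i})_j|\le\lambda|b_j|\}\le C\lambda+C\omega\le C\lambda.$$
This event does not involve $z$. Summing (11) over the coordinates bounds the contributions of $\theta_l\alpha_l$ and $\zeta_{l,i}$. The error in (10) contributes at most $C\omega\|z\|\le C(\|z\|^2/\lambda+\lambda^2)$. ∎

### A.4 Proof of Lemma 5.4

Put $\rho_l=2\cdot8^ls$, and take $s$ small enough that $\rho_L\le1/4$. We modify the layers in order, choosing $W_l$ as a function of $A_1,\dots,A_l$. Let $\bar x_l$ be the mean of the modified features $\tilde x_{l,i}$. We maintain property (a), together with $\bar x_l\ne0$ and
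$$\|\tilde x_{l,i}-\bar x_l\|\le\rho_l\|\bar x_l\|. \tag{12}$$

**One layer.** By (a), the features entering layer $l$ are images of the inputs under one linear map. Their span has dimension $r\le3$. Let the columns of $Q$ be an orthonormal basis of it, beginning with $\bar x_{l-1}/\|\bar x_{l-1}\|$. Conditionally on the earlier layers, the rows $z_j$ of $\sqrt{m/2}\,A_lQ$ are independent $N(0,I_r)$ vectors. With $\rho=\rho_{l-1}$, and $z^{(1)}$ denoting the first coordinate of $z$, define
$$T(z)=z+2\rho\|z\|\operatorname{sign}(z^{(1)})\,\mathbf 1\{|z^{(1)}|\le\rho\|z\|\}\,e_1.$$
Obtain $W_l$ by replacing each $z_j$ with $T(z_j)$, leaving $A_l$ unchanged on the orthogonal complement of the span.

Almost surely $\|T(z)\|\le\frac32\|z\|$ and $|T(z)^{(1)}|>\rho\|T(z)\|$. By (12), neuron $j$ then has the strict sign of $z_j^{(1)}$ on every input. So (a) holds at layer $l$.

The event $|z^{(1)}|\le\rho\|z\|$ has probability at most $\rho$ and is independent of $\|z\|$. Hence
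$$\mathbb E\|T(z)-z\|^2\le12\rho^3,\qquad \mathbb E\|T(z)-z\|^4\le C\rho^5.$$
By Chebyshev's inequality, except with probability $C/(ms)$,
$$\|W_l-A_l\|_F^2=\frac2m\sum_j\|T(z_j)-z_j\|^2\le Cs^3,\qquad \frac2m\sum_j\|z_j\|^2\le7,\qquad\frac2m\sum_j\sigma(z_j^{(1)})^2\ge\frac14.$$
The second bound gives $\|W_lQ\|_F\le4$, so differences of features grow by a factor of at most $4$. The third gives $\|\bar x_l\|\ge\|\bar x_{l-1}\|/2$. This proves (12) at layer $l$, and (c) follows by induction.

**Making the output zero.** In layer $L$, put $\xi_j=T(z_j)\mathbf 1\{z_j^{(1)}>0\}$, $\Xi=\sum_jv_j\xi_j$ and $\Gamma=\sum_j\xi_j\xi_j^\top$. The current output on $x_i$ is $\sqrt{2/m}\,\langle\Xi,Q^\top\tilde x_{H,i}\rangle$.

Since $\sum_jv_j=0$, we have $\mathbb E\|\Xi\|^2\le Cm$. Also
$$\mathbb E\,\xi_j\xi_j^\top\succeq\mathbb E\big[zz^\top\mathbf 1\{z^{(1)}>\|z\|/4\}\big]\succeq cI.$$
By the inequalities of Markov and Chebyshev, except with probability $\delta/2+C/m$,
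$$\|\Xi\|^2\le Cm/\delta,\qquad\Gamma\succeq cmI,\qquad\sum_j\|\xi_j\|^4\le Cm.$$
Set $t_j=v_j\xi_j^\top\Gamma^{-1}\Xi$, and replace $T(z_j)$ by $(1-t_j)T(z_j)$. We have
$$|t_j|\le C\|\xi_j\|/\sqrt{m\delta}\le Cm^{-1/4}\delta^{-1/2}<1,$$
so no sign changes. Moreover, $\sum_jv_j(1-t_j)\xi_j=\Xi-\Gamma\Gamma^{-1}\Xi=0$, which gives (b). The squared Frobenius norm of this last change is
$$\frac2m\sum_jt_j^2\|\xi_j\|^2\le\frac{C}{m\delta}\le s^3.$$
The total failure probability is at most $\delta/2+C/(ms)\le\delta$. ∎
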